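# Consensus with a node nonlinearity and discontinuous edges: a dichotomy and an undecidability theorem for undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Filippov solutions of the protocol $\dot x_i=f(\sum_j a_{ij}g(x_j-x_i))$, with sign-preserving $f$ and $g$, on connected undirected weighted graphs. If $f$ is continuous and $g(0^+)=-g(0^-)$, then consensus holds on all such graphs if and only if $f$ is linear or $g$ is continuous at the origin. For $g=\operatorname{sign}$, there is a fixed $f$ for which it is undecidable, given rational weights on a fixed graph with 202 nodes, whether all solutions reach consensus. This $f$ is odd, continuous and piecewise affine, but not monotone. It can be chosen in an arbitrarily narrow sector around the identity.

**Keywords:** Multi-agent systems; Consensus; Filippov solutions; Undecidability.

## 1 Introduction

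A consensus protocol can be nonlinear on the edges, where relative states are measured, and at the nodes, where the measurements are turned into a velocity. Wei, Everts, Camlibel and van der Schaft [1] introduced a model with sign-preserving nonlinearities in both places. On a connected undirected graph, their results give consensus in two situations. In the first, the edge functions may be discontinuous, with matching jumps at the origin, but the node functions are the identity [1, Section 3.3]. In the second, the node functions may be any continuous sign-preserving functions, but the edge functions are continuous [1, Section 3.4]. Neither result covers binary sensors followed by a nonlinear actuator. We ask whether the two can be merged.

Related work falls into two groups. The first provides criteria for consensus. Continuous couplings are treated in [2, 3] and discontinuous ones in [4, 5, 6]. The closest result is due to Li, Wang and Li [7]. They give a finite necessary and sufficient test for signum edges on weighted digraphs, with identity node functions and a solution concept in which the relays act independently. For switching among finitely many stochastic matrices, consensus is NP-hard but decidable [8].

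The second group proves undecidability for systems without a consensus structure. It includes reachability and stability for hybrid systems with piecewise constant derivatives [9, 10], and stability of saturated linear maps [11] and of polynomial vector fields [12]. Baeumer and Kresin [13] recently added global attractivity of ReLU flows, with the dimension as part of the input. These constructions do not respect the restrictions imposed here: each agent learns only which neighbors are above it, the weights are symmetric, and each agent moves toward the weighted majority.

We prove two results. Theorem 4 shows that, for a common continuous node function and a common edge function with a symmetric jump, the two situations of [1] are essentially the only ones in which connectivity suffices. Theorem 8, the main result, shows that no checkable condition can replace connectivity. For signum edges and one fixed non-monotone node function, consensus is an undecidable property of eight edge weights of a fixed undirected graph.

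The proof of Theorem 8 borrows several ideas. It starts from Hooper's immortality problem [14], as [11, 13] do, and encodes stacks by real numbers as in [15]. Arithmetic by crossing particles is familiar from signal machines [16]. Penalizing violations and extracting an exact computation from a limit set is also the strategy of [13]. The new ingredients are a pendant agent that cancels the sign-preserving constraint, and a machine that uses only local comparisons and remains correct under all Filippov sliding motions.

Section 2 fixes notation. Section 3 contains the two theorems. Section 4 draws consequences for the error dynamics, and Section 5 concludes.

## 2 Preliminaries and notations

All communication graphs are undirected, with weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and Laplacian $L$. The all-ones vector is $\mathbf 1$. The *spread* of a vector is $\Delta(x)=\max_i x_i-\min_i x_i$.

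For a measurable, locally essentially bounded map $h$, let
$$\mathcal F[h](x)=\bigcap_{\delta>0}\ \bigcap_{Z\text{ null}}\overline{\operatorname{co}}\;h\big(B(x,\delta)\setminus Z\big).$$
A *solution* of $\dot x=h(x)$ is always a Filippov solution: an absolutely continuous function with $\dot x\in\mathcal F[h](x)$ almost everywhere. We use three standard facts.

*Limit solutions.* A bounded solution on $[0,\infty)$ is Lipschitz. Hence some sequence of shifts $x(\cdot+\tau_k)$, $\tau_k\to\infty$, converges uniformly on compact intervals. The limit is again a solution [17, §7], which we call a *limit solution*. A continuous function of the state that converges along $x$ is constant along a limit solution.

*Regular times.* A time is *regular* if $\dot x$ exists, the inclusion holds, and equal coordinates have equal derivatives. Almost every time is regular, since an absolutely continuous function has zero derivative almost everywhere on its zero set. At a regular time, a maximum of coordinates has the same derivative as every coordinate attaining it.

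*Orderings.* An *ordering* $\pi$ is a strict total order $\prec$ on the indices. If $i\prec j$, we say that $i$ is *below* $j$ and $j$ is *above* $i$. The ordering is *compatible* with $x$ if $x_i<x_j$ implies $i\prec j$. Suppose that, at points with distinct coordinates, $h$ depends only on the ordering. Then $\mathcal F[h](x)$ is the convex hull of the values $h(\pi)$ over the compatible orderings. So at each regular time we may fix a probability vector $\mu_t$ on these orderings with
$$\dot x(t)=\sum_\pi\mu_t(\pi)\,h(\pi).\tag{1}$$
The orderings with $\mu_t(\pi)>0$ are called *active*.

Finally, a Turing machine is *immortal* if it runs forever from some state and some two-way infinite tape, which may have infinitely many nonblank cells. Otherwise it is *mortal*. Hooper [14] proved that no algorithm decides whether a given Turing machine is immortal.

## 3 Main results

### 3.1 Problem formulation

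Consider the agents
$$\dot x_i=f\Big(\sum_j a_{ij}\,g(x_j-x_i)\Big)=:h_i(x).\tag{2}$$
This is the model of [1] with one function at all nodes and one on all edges. The network *achieves consensus* if every solution, from every initial state, converges to a constant multiple of $\mathbf 1$.

**Definition 1** ([1]). A measurable, locally essentially bounded function $\psi:\mathbb R\to\mathbb R$ is *sign preserving* if $\psi(0)=0$ and, for each $y\ne0$, both $\psi(y)$ and all elements of $\mathcal F[\psi](y)$ have the same strict sign as $y$.

**Assumption 2.** The functions $f$ and $g$ are sign preserving and $f$ is continuous. The limits $g(0^\pm)$ exist, and $g(0^+)=-g(0^-)=:\gamma$.

Consensus can fail already for the two standard sign-preserving functions.

**Example 3.** Let $g=\operatorname{sign}$ and let $f$ be saturation to $[-1,1]$. Take a star with center $0$. Attach leaves $1,2,3$ with weight $2$ and leaf $4$ with weight $1/10$. Suppose $x_0=x_1=x_2=x_3>x_4$.

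Give probability $1/5$ to each of the three ways of placing exactly two of the leaves $1,2,3$ above the center. Give probability $2/5$ to placing all three below it. Each of the agents $0,\dots,3$ then has mean velocity $1/5$. Thus
$$x_0=x_1=x_2=x_3=1+t/5,\qquad x_4=t/10$$
is a solution, and its spread is unbounded.

### 3.2 Protocols that work on every connected graph

**Theorem 4.** *Under Assumption 2, the following are equivalent.*

*(i) System (2) achieves consensus on every connected undirected weighted graph.*

*(ii) It achieves consensus on every weighted star with at most four nodes.*

*(iii) The function $f$ is linear, or $g$ is continuous at the origin.*

*Moreover, if $g=\operatorname{sign}$ and $f$ is not linear, then some weighted star with at most five nodes has a solution whose spread grows linearly.*

**Proof.** Clearly (i) implies (ii).

*(iii) implies (i).* We use the Lyapunov functions of [1]. At a regular time, let $S$ be the set of agents attaining $V=\max_i x_i$. Let $y$ tend to $x(t)$ outside a suitable null set. The terms $a_{ij}g(y_j-y_i)$ stay bounded. If $i\in S$, $j\notin S$ and $a_{ij}>0$, the term stays below a negative constant. If $i,j\in S$, the sum of the terms for $(i,j)$ and $(j,i)$ tends to zero, and each of them does so when $\gamma=0$.

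Under either alternative of (iii), it follows that
$$|S|\,\dot V=\sum_{i\in S}\dot x_i\le0,$$
with strict inequality if an edge leaves $S$. Likewise, the minimum is nondecreasing, so solutions are bounded. Along a limit solution $V$ is constant, and by connectivity $S$ contains all agents at its regular times. Hence the maximum and the minimum of the original solution have the same limit.

*(ii) implies (iii).* Suppose that $\gamma>0$ and $f$ is not linear. For $\alpha_1,\dots,\alpha_k>0$ and $\lambda\in\mathbb R$, put
$$P_\lambda=\operatorname{co}\Big\{\Big(f\big(\lambda+\textstyle\sum_j\alpha_js_j\big),f(-\alpha_1s_1),\dots,f(-\alpha_ks_k)\Big):s\in\{\pm1\}^k\Big\}.$$
For the star with weights $\alpha_j/\gamma$, the Filippov set at every multiple of $\mathbf 1$ is $P_0$. It suffices to find $k\le3$ and $\eta\ne0$ with $\eta\mathbf 1\in P_0$, since then $x(t)=\eta t\mathbf 1$ is a solution.

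If $f$ is not odd, take $k=1$ and $f(\alpha_1)+f(-\alpha_1)\neq0$. The segment $P_0$ crosses the diagonal transversally at its midpoint, which is nonzero.

If $f$ is odd, there are $\beta_1,\beta_2,\beta_3>0$ with
$$d:=f(\beta_1+\beta_2+\beta_3)-f(\beta_1)-f(\beta_2)-f(\beta_3)\ne0.$$
Otherwise, letting $\beta_3\to0$ would make $f$ additive on the positive axis, and hence linear. Take $k=3$ and $\alpha_j=(\beta_1+\beta_2+\beta_3-\beta_j)/2$. The four generators of $P_0$ with $s_1s_2s_3=1$ sum to $(d,0,0,0)$. The last three coordinates of the generators span $\mathbb R^3$. So the generators span $\mathbb R^4$. Since $P_0=-P_0$, the point $\eta\mathbf 1$ is interior to $P_0$ for small $\eta>0$.

*Growth of the spread.* In both cases, for small $|\lambda|$ we have $\eta_\lambda\mathbf 1\in P_\lambda$ with $\eta_\lambda\to\eta$ as $\lambda\to0$. Let $g=\operatorname{sign}$ and $s=\operatorname{sign}\eta$. Attach one more leaf with a small weight $\delta$. Start it at $-s$ and the other agents at $0$. These can move together with velocity $\eta_{-s\delta}$, while the new leaf follows with velocity $f(s\delta)$. For small $\delta$ the gap grows linearly. ∎

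**Remark 5.** Sufficiency in Theorem 4 is essentially contained in [1]. Necessity rests on the classical fact that convexification does not commute with a nonlinear function of a relay [17, §4]. The solution $\eta t\mathbf 1$ is a *sliding consensus* in the terminology of [1]. It occurs here although every node function is continuous and every jump is symmetric.

### 3.3 Signum edges and comparison systems

From now on $g=\operatorname{sign}$. A *comparison system* with $p\ge2$ particles is an equation
$$\dot\xi_i=F_i(\sigma^i),\qquad \sigma^i=\big(\operatorname{sign}(\xi_j-\xi_i)\big)_{j\ne i},$$
where each $F_i:\{\pm1\}^{p-1}\to\mathbb R$ is odd. No sign condition is imposed on $F_i$. Values at ties are irrelevant, by (1).

We will need families of the form
$$F_i(\sigma)=F_i^0(\sigma)+\kappa_i(\sigma)\sum_{j\ne i}\theta_{ij}\sigma_j.\tag{3}$$
Here $F_i^0$ is odd with rational values in $[-7,7]$, and $\kappa_i$ is even with values in $\{0,1\}$. The parameters satisfy
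$$\theta_{ij}=\theta_{ji},\qquad \sum_{j\neq i}|\theta_{ij}|\le13.\tag{4}$$
In particular, $|F_i|\le20$.

Let $\mathcal G_p$ be the complete graph on $1,\dots,p$ with a pendant node $i'$ attached to each node $i$. The next lemma realizes the whole family (3) on $\mathcal G_p$ with a single node function.

**Lemma 6.** *Fix $F^0$, $\kappa$ and $\varepsilon\in(0,1)$. There are positive integers $b_i$ and an odd, continuous function $f$, with finitely many rational affine pieces and $|f(y)-y|\le\varepsilon|y|$, with the following property. For every $\theta$ satisfying (4), consider (2) on $\mathcal G_p$ with weights*
$$a_{ij}=2^{i+j+2}+\theta_{ij}\quad(i\neq j),\qquad a_{ii'}=b_i.$$

*(i) After a finite time, every solution satisfies $x_{i'}=x_i$ for all $i$, and $(x_1,\dots,x_p)$ solves the comparison system (3).*

*(ii) If $\xi$ solves the comparison system, then $x_i=x_{i'}=\xi_i$ solves (2).*

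**Proof.** Put $B=2^{2p+3}$ and $q_i(\sigma)=\sum_{j\ne i}2^{i+j+2}\sigma_j$. For fixed $i$, the numbers $q_i(\sigma)$ are distinct nonzero multiples of $32$ in $(-B,B)$. Choose an integer $N\ge1/\varepsilon$ and set $b_i=3iNB$. For $s=\pm1$ and $|\tau|\le13$, define
$$f\big(sb_i+q_i(\sigma)+\tau\big)=sb_i+2F_i^0(\sigma)+2\kappa_i(\sigma)\tau.$$
These intervals are pairwise disjoint and avoid $0$ and all points $\pm b_j$. Set $f(y)=y$ at $0$, at each $\pm b_j$, and for $|y|\ge b_p+B$. Interpolate linearly in the gaps.

The resulting function is odd. On the prescribed intervals, $|f(y)-y|\le B+40\le2B$ and $|y|\ge2NB$. So the sector bound holds there, and interpolation preserves it. In particular, $f$ is sign preserving.

Write $s_i=\operatorname{sign}(x_{i'}-x_i)$. In every ordering,
$$h_i=b_is_i+2F_i(\sigma^i),\qquad h_{i'}=-b_is_i.$$
While $|x_{i'}-x_i|$ is positive, it decreases at a rate of at least $2b_i-40>0$. It therefore reaches zero and stays there. From then on, $\dot x_i=(\dot x_i+\dot x_{i'})/2$ is the $\mu_t$-mean of $F_i$. Restricting the orderings to $1,\dots,p$ proves (i).

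For (ii), draw an ordering of the particles from $\mu_t$. Insert each $i'$ immediately above or immediately below $i$, at random, so that $s_i$ has mean $-\dot\xi_i/b_i\in[-1,1]$. The resulting orderings are compatible with $x$, and both $h_i$ and $h_{i'}$ have mean $\dot\xi_i$. ∎

**Example 7.** Take two repelling particles: $F_i^0(\sigma)=-\sigma$ and $\kappa=0$. Then $\mathcal G_2$ is a path with four nodes. From any state near $(x_1,x_{1'},x_2,x_{2'})=(0,0,1,1)$, each pendant node quickly joins its neighbor, after which $x_2-x_1$ grows at rate $2$. Thus *every* solution from an open set of initial states can diverge, however narrow the sector containing $f$.

### 3.4 Undecidability

**Theorem 8.** *Let $g=\operatorname{sign}$ and $\varepsilon\in(0,1)$. There is an odd, continuous function $f$, with finitely many rational affine pieces and*
$$(1-\varepsilon)y^2\le yf(y)\le(1+\varepsilon)y^2,$$
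*for which the following holds. From any Turing machine $M$, one can compute positive rational weights on the 202-node undirected graph $\mathcal G_{101}$ such that:*

*(i) if $M$ is mortal, system (2) achieves consensus;*

*(ii) if $M$ is immortal, system (2) has a solution with $\Delta(x(t))=1$ for all $t\ge0$.*

*Only eight of the weights depend on $M$. In particular, for this fixed protocol and graph, no algorithm decides from the weights whether consensus is achieved.*

We first reduce immortality to a problem of fixed size. We then build a comparison system for that problem and apply Lemma 6.

#### A machine of fixed size

An *affine machine* is a finite directed multigraph $\Gamma$ whose edges, called *transitions*, carry maps $\Phi_{e,1},\dots,\Phi_{e,4}$. Each map $\Phi$ is affine and strictly increasing, has rational coefficients, and satisfies $\Phi(1)>0$. A *run* is a walk $e_0e_1\cdots$ in $\Gamma$ together with points $y^n\in[0,1]^4$ such that
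$$y_j^{n+1}=\Phi_{e_n,j}(y_j^n).$$

**Lemma 9.** *There is a fixed $\Gamma$ with 30 transitions, including a distinguished one $e_*$, with the following property. From $M$ one can compute an affine machine on $\Gamma$ that has an infinite run if and only if $M$ is immortal. Only $\Phi_{e_*,3}$ and the maps $\Phi_{e,4}$ with $e\ne e_*$ depend on $M$, and the latter are all equal.*

**Proof.** *Stacks.* For an alphabet $\{0,\dots,k-1\}$, let
$$\operatorname{push}_a(y)=\frac{y+2a}{2k-1},$$
and let $\operatorname{pop}_a$ be its inverse. Both are increasing and positive at $1$. The intervals $I_a=\operatorname{push}_a([0,1])$ are disjoint subsets of $[0,1]$.

The *word* of $y\in[0,1]$ is empty if $y$ lies in no $I_a$. If $y\in I_a$, it is $a$ followed by the word of $\operatorname{pop}_a(y)$. Every infinite word occurs, by nested intervals. The map $\operatorname{push}_a$ prepends $a$. The map $\operatorname{pop}_a$ keeps $y$ in $[0,1]$ exactly when the word starts with $a$, and then removes that letter. We use coordinates 1 and 2 as binary stacks, with eight basic operations in total.

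*Rules.* Encode the states and tape symbols of $M$ by binary blocks of one length. Stack 1 holds the tape to the left of the head. Stack 2 holds the state, the scanned symbol and the rest of the tape.

For each instruction of $M$ and each possible symbol to the left of the head, form a *rule*, which is a word in the basic operations. It pops the state, the scanned symbol and the left symbol, and then pushes the three blocks that replace them after the step. Let the rules be $w_1,\dots,w_R$.

An infinite computation gives an infinite executable sequence of rules. Conversely, suppose such a sequence is executable from two words. Pad these to infinite words and cut them into blocks. Apart from the initial state block, a block that codes no tape symbol is never removed, so it can be overwritten by a blank. This gives a configuration from which $M$ runs forever.

*Interpreter.* Coordinate 3 is a stack over ten letters: the eight basic operations, a separator $\#$ and an end mark $\dashv$. Let
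$$\Pi=\#w_1\#w_2\cdots\#w_R\#\dashv,$$
and let $\ell$ be its length. The graph $\Gamma$ has vertices $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ and the following transitions.

| Transition | Action on stack 3 | Number |
|---|---|---|
| $e_*:\mathsf A\to\mathsf B$ | prepend $\Pi$ | 1 |
| $\mathsf B\to\mathsf B$ | pop a letter other than $\dashv$ | 9 |
| $\mathsf B\to\mathsf C$ | pop $\#$ | 1 |
| $\mathsf C\to\mathsf C$ | pop a basic operation | 8 |
| $\mathsf C\to\mathsf D$ | pop $\#$ | 1 |
| $\mathsf D\to\mathsf D$ | pop a letter other than $\dashv$ | 9 |
| $\mathsf D\to\mathsf A$ | pop $\dashv$ | 1 |

Prepending $\Pi$ is a composition of pushes, hence one affine map. A loop at $\mathsf C$ also performs the popped operation on stack 1 or 2. These two stacks are otherwise unchanged. Coordinate 4 is a timer: $e_*$ subtracts $1/2$, and every other transition adds $1/(2\ell)$.

The timer forces an infinite run to use $e_*$ infinitely often. Between consecutive uses, the run pops exactly $\Pi$ and executes exactly one rule. Conversely, any executable rule can be selected in such a cycle. Each cycle has $\ell$ transitions besides $e_*$, so a timer started at $1/2$ stays in $[0,1/2]$. Infinite runs therefore exist exactly when $M$ is immortal. ∎

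#### The comparison system

Fix an affine machine from Lemma 9. We use 101 particles, and denote a particle and its position by the same symbol:

- an anchor $o$ and a ceiling $T$;
- three clocks $c_k$, $k\in\mathbb Z_3$;
- two monitors $m_-$ and $m_+$;
- four registers $r_1,\dots,r_4$;
- ninety flags $\varphi_{k,e}$, indexed by a *bank* $k\in\mathbb Z_3$ and a transition $e$.

Monitors, registers and flags are called *workers*. The clocks will generate a signal that shuttles between the anchor and the ceiling. The flags select transitions, and the registers carry them out. A monitor that sees an irregularity moves up, and a worker that presses against the ceiling lowers it.

In a given ordering, a worker is in *lower phase $k$* if the set of clocks below it is $\{c_k\}$. It is in *upper phase $k$* if this set is $\{c_k,c_{k+1}\}$. A monitor or register *reads $e$ in bank $k$* if $\varphi_{k,e}$ is the only flag of that bank above it.

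The function $\rho(u)=(4-2u)/(4+u)$ maps $(-4,2)$ bijectively onto $(0,\infty)$. For each map $\Phi$ of the machine, define rational numbers $u(\Phi),v(\Phi)\in(-4,2)$ by
$$\rho(u(\Phi))=\frac{\Phi(1)-\Phi(0)}{\Phi(1)},\qquad \rho(v(\Phi))=\frac1{\Phi(1)}.\tag{5}$$

For orderings with $o\prec T$, the velocities are as follows.

**(R1)** The anchor has velocity $0$.

**(R2)** The ceiling has velocity $5-\chi$ if some clock is above it, and $-5-\chi$ otherwise. Here $\chi=1$ if some worker is above $T$, and $\chi=0$ otherwise.

**(R3)** Below $o$, clocks have velocity $1$ and workers have velocity $7$. Above $T$, these velocities are $-1$ and $-7$.

The remaining rules apply to particles that are *inside*, that is, between $o$ and $T$.

**(R4)** The clock $c_k$ has velocity $1$ if it is the highest clock and $-3$ if it is the lowest. It has velocity $2$ if $c_{k+1}\prec c_k\prec c_{k-1}$, and $-4$ if $c_{k-1}\prec c_k\prec c_{k+1}$.

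**(R5)** A monitor has velocity $0$ if it is *satisfied*, and $1$ otherwise.

- The monitor $m_-$ is satisfied if all registers are above it and, for some $k$, it is in lower phase $k$, reads some $e$ in bank $k-1$, and reads in bank $k$ a transition starting where $e$ ends.
- The monitor $m_+$ is satisfied if all registers are below it and, for some $k$, it is in upper phase $k$ and reads a transition in each of the banks $k$ and $k+1$.

**(R6)** A flag with $m_-\prec\varphi\prec m_+$ has velocity $2$ in a lower phase and $-4$ in an upper phase. In all other cases it has velocity $0$.

**(R7)** If $r_j$ is in lower phase $k$ and reads $e$ in bank $k$, it has velocity $u(\Phi_{e,j})$. If it is in upper phase $k$ and reads $e$ in bank $k$, it has velocity $v(\Phi_{e,j})$. In all other cases it has velocity $0$.

For orderings with $T\prec o$, reverse the ordering and negate the velocities.

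Each velocity depends only on the particle's own comparisons. Indeed, the ceiling and the particles between $o$ and $T$ can tell which of the two is higher, and the other particles do not need to. So this is a comparison system. Its set of solutions is invariant under translation, under $\xi\mapsto-\xi$, and under the scalings $\xi(t)\mapsto\xi(\lambda t)/\lambda$ with $\lambda>0$.

We next describe the intended motion. Put $t_n=3n/4$ and $t_n'=t_n+1/2$. Indices of clocks, banks and phases are taken modulo 3. The *standard clock motion* is:

| Interval | At $0$ | Moving | At $1$ |
|---|---|---|---|
| $[t_n,t_n']$ | $c_n$ | $c_{n-1}$ rises from $0$ to $1$ at speed 2 | $c_{n+1}$ |
| $[t_n',t_{n+1}]$ | $c_n$ | $c_{n+1}$ falls from $1$ to $0$ at speed 4 | $c_{n-1}$ |

We call the moving clock the *shuttle*.

Suppose a register meets the rising shuttle at height $y$. It moves with velocity $u=u(\Phi)$ until it meets the falling shuttle at height $\tilde y$. It then moves with velocity $v=v(\Phi)$ until it meets the next rising shuttle at height $y'$. Computing the elapsed times from the shuttle gives
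$$\tilde y-y=u\Big(\frac{1-y}2+\frac{1-\tilde y}4\Big),\qquad y'-\tilde y=v\Big(\frac{\tilde y}4+\frac{y'}2\Big).$$
These equations say that $1-\tilde y=\rho(u)(1-y)$ and $y'=\tilde y/\rho(v)$. By (5), they are equivalent to
$$\tilde y=\Phi(y)/\Phi(1),\qquad y'=\Phi(y).\tag{6}$$

**Lemma 10.** *If the affine machine has an infinite run, the comparison system has a solution of constant spread $1$.*

**Proof.** Let $(e_n,y^n)_{n\ge0}$ be the run. We define the solution for $t\ge t_1$. Set $o=m_-=0$ and $T=m_+=1$, and let the clocks perform the standard motion.

The flag $\varphi_{n,e_n}$ rides up with the shuttle during $[t_{n-1},t_{n-1}']$. It stays at $1$ until $t_{n+1}'$ and rides down during $[t_{n+1}',t_{n+2}]$. Flags are otherwise at $0$. The next excursion in the same bank begins at $t_{n+2}$, so there is no conflict.

The register $r_j$ follows the polygonal path that meets the shuttle at height $y_j^n$ in $[t_n,t_n']$ and at height $y_j^{n+1}/\Phi_{e_n,j}(1)$ in $[t_n',t_{n+1}]$. The second height lies in $[0,1]$ because $0\le y_j^{n+1}\le\Phi_{e_n,j}(1)$. By (6), the two segments of step $n$, when not degenerate, have slopes $u(\Phi_{e_n,j})$ and $v(\Phi_{e_n,j})$. The first lies below the shuttle and the second above it.

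At any time other than a breakpoint, use the following compatible ordering, listed from the bottom:

1. the anchor and the clock at $0$, with the clock below the anchor with probability $3/4$;
2. the flags at $0$, followed by $m_-$;
3. the registers, the shuttle and the riding flag, in order of position, with the flag immediately below a rising shuttle or immediately above a falling one;
4. $m_+$, followed by the flags at $1$;
5. the ceiling and the clock at $1$, in either order with probability $1/2$.

By (R2)–(R4), the ceiling and the two resting clocks have mean velocity zero, and the shuttle has its prescribed velocity. On $(t_n,t_{n+1})$, the monitor $m_-$ is in lower phase $n$ and reads $e_{n-1}$ and $e_n$. On $(t_n',t_{n+1}')$, the monitor $m_+$ is in upper phase $n$ and reads $e_n$ and $e_{n+1}$. So both monitors are satisfied. The flags obey (R6). The registers read $e_n$ in bank $n$ throughout $(t_n,t_{n+1}')$ and obey (R7). Thus (1) holds. ∎

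For the converse we must account for all initial states and all sliding motions.

**Lemma 11.** *If some solution of the comparison system does not converge to consensus, the affine machine has an infinite run.*

**Proof.** Translate the solution so that $o\equiv0$, and put
$$U=\max(0,c_0,c_1,c_2),\qquad D=\min(0,c_0,c_1,c_2).$$
Statements about derivatives and active orderings refer to regular times.

*Step 1: confinement.* If $T>U$, then $\dot T\le-5$, whereas $|\dot U|\le4$. A worker whose position exceeds $\max(0,T)$ has velocity $-7$, whereas $|\dot T|\le6$. Together with the mirror statements, this shows that all particles lie in $[D,U]$ from some finite time on. We consider only later times.

*Step 2: $U$ is nonincreasing.* Suppose $U>0$. If $T<U$, then $\dot U=-1$ by (R3). Otherwise $T=U$, so $o\prec T$ in every compatible ordering. The ceiling and all clocks at position $U$ then have derivative $\dot U$. There are three cases.

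(a) *Exactly one clock $c$ is at $U$.* Whether it is above or below $T$, we have $5F_c+F_T=-\chi$. Hence $6\dot U$ is minus the $\mu_t$-mean of $\chi$.

(b) *Exactly two clocks are at $U$.* Write them as $c_k$ and $c_{k-1}$. The higher one in the ordering has velocity $\pm1$. If the lower one is inside, it has velocity $2$ when it is $c_k$, and $-4$ when it is $c_{k-1}$. So $F_{c_k}>F_{c_{k-1}}$ unless both are above $T$, in which case both velocities are $-1$. Since the two derivatives are equal, only the latter orderings are active. Thus $\dot U=-1$.

(c) *All three clocks are at $U$.* If $0,1,2,3$ of them are above $T$, the sum of their velocities is at most $0,-2,-5,-3$, respectively. In each case $5\sum_kF_{c_k}+F_T\le-5$. Hence $16\dot U\le-5$.

Therefore $U$ is nonincreasing. We have also shown:

$(\ast)$ If $U>0$ and $\dot U=0$, then $T=U$, exactly one clock is at $U$, and no active ordering has a worker above $T$.

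By symmetry, $D$ is nondecreasing and satisfies the mirror image of $(\ast)$.

*Step 3: a limit solution with satisfied monitors.* If $U$ and $D$ both tend to zero, the solution converges to consensus. So, after reflecting and scaling, we may assume $U\to1$. Pass to a limit solution. Along it $U\equiv1$, the function $D$ is constant, and $T\equiv1$ by $(\ast)$. If $D<0$, the mirror image of $(\ast)$ would give $T=D$. Hence $D\equiv0$, and all particles lie in $[0,1]$.

By $(\ast)$, (R3) and (R5), a monitor has velocity $0$, $1$ or $7$ in each active ordering. The monitors are thus nondecreasing and converge. Pass to a limit solution once more. The properties just obtained persist, and now the monitors are constant. Consequently, in every active ordering, both monitors are inside and satisfied.

*Step 4: the clocks perform the standard motion.* By $(\ast)$, exactly one clock is at $1$. Suppose the other two, $c_k$ and $c_{k-1}$, have equal positions at a regular time. The lower one in the ordering has velocity $-3$ or $1$. If the higher one is inside, it has velocity $-4$ when it is $c_k$, and $2$ when it is $c_{k-1}$. So $F_{c_{k-1}}>F_{c_k}$ unless both are below $o$, in which case both velocities are $1$.

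Equality of the derivatives forces both clocks to be below $o$ in every active ordering. They are then at position $0$ with derivative $1$, while $o$ is at $0$ with derivative $0$. This contradicts regularity.

The three clock positions are therefore distinct almost everywhere. The lowest decreases at rate $3$ while positive, so it is eventually zero. From then on, the median position $s(t)$ lies in $(0,1)$ for almost every $t$.

On a maximal interval with $0<s<1$, the order of the clocks is constant and $\dot s$ equals $2$ or $-4$. Every such interval, except possibly the first, is a full crossing of duration $1/2$ or $1/4$. Their complement is null, so consecutive crossings share an endpoint and alternate in direction. At each turn, the clock at the opposite end stays in place by continuity, and (R4) determines which clock moves next. After a time shift, this is the standard motion.

*Step 5: the flags describe a walk.* A satisfied $m_-$ is below the shuttle, and a satisfied $m_+$ is above it. Since the monitors are constant, $m_-\equiv0$ and $m_+\equiv1$. It follows that $m_-$ is in lower phase $n$ on $(t_n,t_{n+1})$ and that $m_+$ is in upper phase $n$ on $(t_n',t_{n+1}')$.

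By (R5), both monitors read a transition in bank $n$ almost everywhere on
$$J_n=(t_n,t_{n+1}').$$
Since $m_-\prec m_+$, they read the same one. Its flag is at $1$ and the other flags of the bank are at $0$. Positions are continuous, so this transition is constant on $J_n$. Call it $e_n$.

On $J_n\cap J_{n+1}=(t_{n+1},t_{n+1}')$, the monitor $m_-$ reads both $e_n$ and $e_{n+1}$ and is satisfied. Hence $e_0e_1\cdots$ is a walk.

*Step 6: the registers execute the walk.* In every active ordering, $m_-\prec r_j\prec m_+$. So $r_j$ is inside and reads $e_n$ in bank $n$ on $J_n$. By (R7), its derivative lies in $(-4,2)$. Thus $s-r_j$ is strictly increasing while the shuttle rises and strictly decreasing while it falls. Since $r_j\in[0,1]$, it meets the shuttle exactly once in each crossing, endpoints included.

Let $y_j^n\in[0,1]$ be the meeting height in $[t_n,t_n']$. Until the next meeting, $r_j$ is above $m_-$ and below the shuttle, hence in lower phase $n$. From then until the following meeting, it is above the shuttle and below $m_+$, hence in upper phase $n$. Its velocities in these two periods are $u(\Phi_{e_n,j})$ and $v(\Phi_{e_n,j})$. By (6), $y_j^{n+1}=\Phi_{e_n,j}(y_j^n)$. This is an infinite run. ∎

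**Proof of Theorem 8.** We check that the comparison systems for all $M$ form a single family (3). By Lemma 9, only the velocities of $r_3$ and $r_4$ depend on $M$. For each $j\in\{3,4\}$ the dependence is through one map. Let $u_j,v_j\in(-4,2)$ be its velocities from (5). Set
$$\theta_{r_j,T}=\frac{u_j+v_j}2,\qquad \theta_{r_j,c_k}=\frac{u_j-v_j}2\qquad(j=3,4,\ k\in\mathbb Z_3).$$
Extend symmetrically and set all other parameters to zero. This involves eight edges. Each absolute row sum is less than $4+3\cdot3=13$, so (4) holds.

If $o\prec r_j\prec T$, the sum in (3) for $r_j$ equals $u_j$ in a lower phase and $v_j$ in an upper phase. On the patterns where (R7) uses the map that depends on $M$, and on their reversals, set $F^0=0$ and $\kappa=1$. On all other patterns, set $\kappa=0$ and let $F^0$ be the prescribed velocity. Then $F^0$ and $\kappa$ are independent of $M$, and (3) is the system constructed above.

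Lemma 6 provides one function $f$ for all $M$, together with computable weights. If $M$ is mortal, Lemmas 9, 11 and 6(i) give consensus. If $M$ is immortal, Lemmas 9, 10 and 6(ii) give a solution of constant spread $1$. Undecidability follows from Hooper's theorem. ∎

**Remark 12.** Each nonlinearity in Theorem 8 is harmless alone. By [1], all these networks achieve consensus if $f$ is replaced by the identity. They also do so if $\operatorname{sign}$ is replaced by any continuous sign-preserving function.

**Remark 13.** The function $f$ in Theorem 8 is not monotone, and we make no undecidability claim for monotone node functions. Theorem 4 does cover those. The proof of Lemma 11 uses the exact Filippov set (1). It does not address the larger inclusion, used in [7], in which each relay is convexified independently.

## 4 Consequences for the error dynamics

In [1, Section 4], convergence of the error $z=-Lx$ is studied as a weaker requirement that tolerates sliding consensus. This relaxation does not remove the obstruction, and no computable estimate of the convergence time is available either.

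**Corollary 14.** *Fix $g=\operatorname{sign}$ and the function $f$ of Theorem 8, and consider positive rational weights on $\mathcal G_{101}$.*

*(i) It is undecidable whether $z(t)\to0$ along every solution.*

*(ii) No algorithm halts on all such weights and returns a number $\tau$ with the following guarantee: if the network achieves consensus, then every solution with initial spread $1$ has spread less than $1$ at some time in $[0,\tau]$.*

**Proof.** On a connected graph, $z\to0$ is equivalent to $\Delta(x)\to0$. So (i) follows from the two alternatives of Theorem 8.

For (ii), suppose such an algorithm exists. Given $M$, compute its weights and $\tau$, and choose $N\ge3$ with $3(N-2)/4>\tau$. If the affine machine has a run with $N$ transitions, the construction in Lemma 10 and Lemma 6(ii) give a solution of spread $1$ on $[t_1,t_{N-1}]$. It extends to all later times because $h$ is bounded. By the guarantee, the network does not achieve consensus, so $M$ is immortal. If there is no such run, then $M$ is mortal by Lemma 9.

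The existence of a run with $N$ transitions is decidable: each of finitely many walks gives a rational system of linear inequalities in $y^0$. We could therefore decide immortality, a contradiction. ∎

## 5 Conclusion

We examined whether the consensus theorems of [1] for discontinuous edges and for nonlinear nodes can be merged on undirected graphs. For a common continuous node function and a common edge function with a symmetric jump, connectivity guarantees consensus exactly when the node function is linear or the jump vanishes. For signum edges and a suitable non-monotone node function in any sector around the identity, neither consensus nor convergence of the error can be decided from the weights of a fixed graph. We have not tried to minimize the number of agents, and the smallest number for which undecidability occurs remains to be determined.
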